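# Static backgrounds can overwrite intrinsic tuning in distributed excitatory-inhibitory networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A chain of identical Wilson-Cowan circuits with nearest-neighbor coupling can have an intrinsic preference for spatial frequency. We ask which other preferences the same chain can show when a static background is added to the stimulus. We consider generic tuned chains that some static stimulus brings to a simple steady-state instability. In every such chain, we prove that a background can give one cell any prescribed nonnegative continuous tuning to the contrast, spatial frequency and temporal frequency of drifting gratings. The same holds for sums of gratings with distinct temporal frequencies. The approximation is uniform outside a set of frequencies of arbitrarily small measure, on which the response can only fall short.

The hypothesis holds near a nondegenerate spatial resonance, where the required background contrast tends to zero as tuning sharpens. It also holds in every generic tuned inhibition-stabilized chain if the background may drive the two cell types separately. The frequencies are not rescaled, but the gratings must be weak and introduced slowly, and the response is small.

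## 1 Introduction

The aim of this paper is to determine which stimulus preferences a canonical cortical circuit can have, under three constraints:

- **Fixed circuitry.** Each node contains one excitatory and one inhibitory cell. All nodes are alike, only neighbors are connected, and no weight may be adjusted.
- **Control by the stimulus.** The only freedom is a static pattern shown together with the test stimulus.
- **Single-cell readout.** The response is the firing rate of one cell, with no decoder.

The circuit is that of Wilson and Cowan (1972), arranged in a chain by Savel'ev and Gepshtein (2014). Gepshtein et al. (2018) showed that a point stimulus evokes a damped spatial wave in this chain, and that interference of such waves produces an intrinsic preference for spatial frequency. Using a single-harmonic approximation, they related the shift of this preference with contrast to the balance of excitation and inhibition. Contrast-dependent shifts occur in cortical area MT (Pawar et al., 2019). Gepshtein et al. (2022) proposed wave interference as an account of interactions between stimulus dimensions. These studies leave open which interactions the circuit can produce.

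We find that, once a static context is allowed, it can produce essentially all of them. The precise assumptions are in Theorems 1 and 2. The chain must be generic and capable of being brought to threshold, the gratings must be weak, and a small set of frequencies is excepted.

The proof has two parts. First, a localized stimulus at threshold acts as a detector of spatiotemporal energy, in the sense of Adelson and Bergen (1985). Slightly different detectors suffice to identify almost every stimulus. Second, detectors can be spaced so that neural waves cancel the interaction between nearest detectors. The chain then behaves as two interleaved chains with adjustable cross-connections. One multiplies the detector signals, and the other adds the products.

The closest general results use more freedom in the network. Williams et al. (2024) proved approximation theorems in which only constant inputs are chosen, for wide networks with independent random weights and a linear readout. Magnasco (2024) used static inputs to route waves in a critical convolutional network. Vakulenko (2000, 2018), following Poláčik (1991), realized prescribed autonomous dynamics by choosing network weights, or sources and diffusion coefficients. We borrow from that work the reduction to localized slow modes, and from Vakulenko and Radulescu (2011) the arrangement of satellites around a hub.

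## 2 Approach

Write $r(l)=(r_E(l),r_I(l))$ for $l\in\mathbb Z$. The chain obeys

$$\Theta\dot r=-r+g(Wr+a\,j),\qquad (Wr)(l)=W_0r(l)+W_1\big(r(l-1)+r(l+1)\big),\tag{1}$$

where $j(l,t)$ is the stimulus, $\Theta=\operatorname{diag}(\tau_E,1)$, $a=(\alpha,1-\alpha)$, and

$$W_0=\begin{pmatrix}w_{EE}&-w_{EI}\\ w_{IE}&-w_{II}\end{pmatrix},\qquad W_1=\begin{pmatrix}\tilde w_{EE}&-\tilde w_{EI}\\ \tilde w_{IE}&-\tilde w_{II}\end{pmatrix}.$$

All eight weights are positive. The sigmoids $g=(g_E,g_I)$ are smooth and bounded, with positive slope. We measure rates from rest and normalize the resting gains, so that

$$h(r):=g^{-1}(r)=r+\beta r^2+\gamma r^3+\cdots.$$

Vectors are multiplied componentwise. States lie in $\ell^\infty$, and $\langle x,y\rangle=\sum_l x(l)\cdot y(l)$, without conjugation. We make no continuum or harmonic approximation.

Set $M(\zeta)=I-W_0-(\zeta+\zeta^{-1})W_1$ and $\kappa=2-\zeta-\zeta^{-1}$. Then

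$$\Delta(\kappa,s):=\det(M+s\Theta)=\mu[(\kappa-b)^2+d]+sT(\kappa)+\tau_Es^2,\tag{2}$$

where $\mu,b,d$ are the coefficients of Gepshtein et al. (2018), and $T=M_{EE}+\tau_EM_{II}=T_0+T_1(\kappa-b)$.

We call the chain *tuned* if $\mu>0$, $d>0$, $0<b<4$, and $T>0$ on $[0,4]$. Rest is then stable, and small $d$ means sharp tuning. The roots of $\det M$ are $z,\bar z,1/z,1/\bar z$, where $z=|z|e^{ik_n}$, $|z|<1$, and $k_n\in(0,\pi)$ is the intrinsic spatial frequency. Let $\kappa_n$ be the value of $\kappa$ at $z$.

Let $v$ and $\tilde v$ be null vectors of $M(z)$ and $M(z)^{\mathsf T}$. Put $P(\zeta)=\operatorname{adj}M(\zeta)\,a$ and

$$\Gamma_0=P(1)\cdot\beta v\tilde v,\qquad \Gamma_1=P(z^2)\cdot\beta v\tilde v,$$

$$\Gamma_2=P(z^3)\cdot\big[3\gamma v^2\tilde v-2\beta\tilde v\,M(z^2)^{-1}(\beta v^2)-4\beta v\,M(z^2)^{-\mathsf T}(\beta v\tilde v)\big].$$

A tuned chain is *generic* if

$$\begin{gathered}k_n\notin\{\pi/3,\pi/2,2\pi/3\},\qquad w_{EI}\tilde w_{IE}\ne w_{IE}\tilde w_{EI},\qquad \beta_E\beta_I\Gamma_0\Gamma_1\Gamma_2\ne0,\\ |T(\kappa_n)|^2\ne4\tau_E\mu d,\qquad \operatorname{Re}\frac{T(\kappa_n)}{z-z^{-1}}\ne0.\end{gathered}\tag{3}$$

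These conditions exclude a null set of parameters. The entries of $M(z)$ are nonreal, so $v$ and $\tilde v$ have no zero component, and $P$ never vanishes (Section 3.1). Thus $\Gamma_0,\Gamma_1$ are nonzero linear forms in $\beta$, and $\Gamma_2$ is nonconstant in $\gamma$. The second line excludes finitely many $\tau_E$, unless $M_{EE}$ and $M_{II}$ are proportional. Logistic sigmoids fill the open set $3\gamma>4\beta^2$, so almost all tuned logistic chains are generic.

A *patch* is a finitely supported steady state of (1) for some static stimulus. The linearization there is

$$J_r=-\Theta^{-1}h'(r)^{-1}M_r,\qquad M_r=h'(r)-W.$$

The patch is *at threshold* if $0$ is an algebraically simple eigenvalue of $J_r$ and the remaining spectrum lies in the open left half-plane.

A *test stimulus* with $n$ components is a list of contrasts $C_m>0$, spatial frequencies $k_m\in\mathbb R/2\pi\mathbb Z$, and temporal frequencies $0<\omega_1<\dots<\omega_n$. It is shown on a background $j_*$ as

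$$j(l,t)=j_*(l)+j_0\,e(t/t_1)\sum_{m=1}^n C_m\cos(\omega_mt-k_ml+\vartheta_m).\tag{4}$$

The phases $\vartheta_m$ are arbitrary. The ramp $e$ is a fixed smooth function that rises from $0$ to $1$ on $[0,1]$ and then stays at $1$.

**Theorem 1.** *Consider a generic tuned chain that has a patch at threshold, produced by a stimulus of maximal amplitude $j_{\rm th}$. For each $n$ there is a null set $\mathcal N$ of frequency vectors $(k_m,\omega_m)_{m\le n}$ with the following property.*

*Let $\mathcal B$ be a compact set of test stimuli, and let $\mathcal K\subset\mathcal B$ be compact with frequency vectors outside $\mathcal N$. Let $R\ge0$ be continuous on $\mathcal B$, and let $\varepsilon>0$. Then there are a finitely supported background with $|j_*|\le2j_{\rm th}$, an exponentially stable steady response $r_*$ to it, a node $l_0$, and constants $j_0,r_0,t_0>0$ such that the following holds. For every $t_1\ge t_0$ and $t\ge t_1$, the solution of (1), (4) starting at $r_*$ satisfies*

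$$\left|\frac{r_E(l_0,t)-r_{*E}(l_0)}{r_0}-R\right|\le\varepsilon\quad\text{on }\mathcal K,\qquad -\varepsilon\le\frac{r_E(l_0,t)-r_{*E}(l_0)}{r_0}\le R+\varepsilon\quad\text{on }\mathcal B.$$

Since $\mathcal N$ is null, the measure of $\mathcal B\setminus\mathcal K$ can be made arbitrarily small.

**Theorem 2.** *A generic tuned chain has a patch at threshold in each of the following cases.*

*(a) Along a continuous family of steady responses that vanish at spatial infinity, a simple real eigenvalue changes sign while the remaining spectrum stays in the open left half-plane.*

*(b) The chain is sufficiently close to a fixed chain with the same sigmoids that has $d=0$, meets the other conditions for tuning, and has $P(z)\ne0$ and $\Gamma_1\ne0$. In this case $j_{\rm th}=O(\sqrt d)$.*

*(c) We have $(w_{EE}+2\tilde w_{EE})\sup g_E'>1$, and static currents may be delivered to the two cell types separately. Theorem 1 then holds with a background made of such currents.*

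Case (a) includes the saddle-node that ends a stable branch in a hysteresis loop. Case (c) includes inhibition-stabilized chains, for which $w_{EE}+2\tilde w_{EE}>1$. For (b), take $\tau_E=\alpha=1$ and generic sigmoids. With weights in the order $EE,EI,IE,II$, a suitable limiting chain is $w=(1,1,9/4,25/4)$, $\tilde w=(1,1,2,1)$. It has $\mu=1$, $b=1/2$, $d=0$ and $T=29/4$. A slight increase of $w_{IE}$ makes $d$ positive.

## 3 Results

### 3.1 Waves scattered by weak patches

First we describe all weak patches. The components $P_E,P_I$ are linearly independent affine functions of $\kappa$. Otherwise the identity $MP=(\det M)a$ would split $\det M$ into real linear factors, contrary to $d>0$.

With $a^\perp=(\alpha-1,\alpha)$ we have $a^\perp\cdot Mx=(-P_I,P_E)\cdot x$. Hence there is a basis $x_0,x_1$ with $a^\perp\cdot Mx_0=1$ and $a^\perp\cdot Mx_1=\kappa$. A state $r=\xi x_0+px_1$ is steady for some stimulus exactly when

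$$\xi(l)+2p(l)-p(l-1)-p(l+1)+a^\perp\cdot\big(h(r(l))-r(l)\big)=0.\tag{5}$$

For small $p$ this determines $\xi$ node by node. After rescaling $p$, the solution is $r[p]=Pp+O(p^2)$, where $\zeta$ in $P$ acts as the shift.

We call the variation $\delta r=P\delta_m$ a *bump* at node $m$. It satisfies

$$\langle P\delta_m,\;x\zeta^l\rangle=\zeta^m\,P(\zeta)\cdot x.\tag{6}$$

We refer to $\zeta$ as the *exponent* of a term $x\zeta^l$. Sequences with different exponents are linearly independent.

Patches with disjoint supports can be added. Continuing solutions of $M_rx=0$ from the left of a patch to its right defines a matrix $\mathcal S(r)$ on the four-dimensional space of static waves at rest. It lies in $SL_4(\mathbb R)$, because each step of the recursion has determinant one. The matrices of successive patches multiply.

Call a patch $r[p]$ *regular* if $p\mapsto\mathcal S(r[p])$, with $p$ supported in a fixed interval, is a submersion there.

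**Lemma 1.** *There are arbitrarily weak regular patches whose supports have bounded length.*

*Proof.* Number the waves $v_\zeta\zeta^l$ in the order $\zeta=z,\bar z,1/z,1/\bar z$. Put $n_\zeta=(\zeta^{-1}-\zeta)\,\tilde v_\zeta\cdot W_1v_\zeta$, which is nonzero because the roots are simple. By variation of constants and (6), a bump at $m$ changes $\mathcal S$ to first order by

$$\delta\mathcal S_{\zeta\zeta'}=-\frac2{n_\zeta}\,(\zeta'/\zeta)^m\,P(\zeta'/\zeta)\cdot\beta\tilde v_\zeta v_{\zeta'}.\tag{7}$$

There are nine distinct ratios $\zeta'/\zeta$. Bumps in any window of nine nodes therefore span the same subspace $\mathfrak g$ of $\mathfrak{sl}_4$.

Separate the ratios, and write $E_{ij}$ for the matrix units. Since $\Gamma_1\ne0$, the complexification of $\mathfrak g$ contains $E_{13},E_{31},E_{24},E_{42}$. It also contains

$$Y_1=b_1E_{12}-\bar b_1E_{43},\qquad Y_2=b_2E_{14}+\bar b_2E_{23},$$

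where $b_1=P(z/\bar z)\cdot\beta\tilde v\bar v/n_z$ and $b_2=P(|z|^2)\cdot\beta\tilde v\bar v/n_z$.

Take $v=(M_{EI},-M_{EE})$ and $\tilde v=(M_{IE},-M_{EE})$, evaluated at $z$. Then $\operatorname{Im}(b_1\bar b_2)$ is a nonzero multiple of

$$\beta_E\beta_I\,\det\big(P(z/\bar z),P(|z|^2)\big)\,(w_{EI}\tilde w_{IE}-w_{IE}\tilde w_{EI}).$$

The determinant is nonzero because its two columns are taken at different values of $\kappa$. Thus $[Y_1,E_{24}]=b_1E_{14}+\bar b_1E_{23}$ is independent of $Y_2$. The generated Lie algebra contains $E_{14},E_{42},E_{23},E_{31}$, so it is all of $\mathfrak{sl}_4$.

We finish with the accessibility argument of control theory (Krener, 1974). Given a weak patch occupying several windows, let $V$ be the image of $\mathcal S^{-1}d\mathcal S$. Append further windows with matrices $\mathcal S_1,\dots,\mathcal S_q$, followed by an empty window. The new image contains $V$ and

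$$\operatorname{Ad}_{\mathcal S}^{-1}\operatorname{Ad}_{\mathcal S_1}^{-1}\cdots\operatorname{Ad}_{\mathcal S_q}^{-1}\mathfrak g.$$

If this lay in $V$ for all small choices, differentiation once in each window would put all brackets of length $q+1$ in $\operatorname{Ad}_{\mathcal S}V$. Brackets of bounded length span $\mathfrak{sl}_4$. So a bounded number of arbitrarily weak windows raises the rank, until it reaches 15. ∎

A regular patch placed next to another patch lets us adjust their joint matrix in every direction. We call it a *trimmer*.

### 3.2 Patches at threshold

*Proof of Theorem 2.* In each case we construct a continuous family of patches along which a simple real eigenvalue changes sign, with the remaining spectrum stable. One member is then at threshold.

**(a)** Far from the origin the given states solve (5) with uniformly small $p$. Set $p$ to zero beyond distant nodes and solve (5) again. The resulting patches are uniformly close to the given states, so the change of sign persists.

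**(b)** Because $P(z)\ne0$, the components of $P$ remain independent at $d=0$, and (5) is solvable uniformly. Take $r=r[\theta\sqrt d\,p]$ with $p=\delta_0-\delta_1$. Then $V:=h'(r)-1=2\theta\sqrt d\,\beta Pp+O(d)$. Outside the spectrum of rest, the eigenvalues of $J_r$, with multiplicities, are the zeros of the finite determinant

$$\mathcal D(s)=\det\big(I+V(I+s\Theta)G_s\big),\qquad G_s(l)=\frac1\pi\int_0^\pi\frac{\operatorname{adj}(M(e^{iq})+s\Theta)}{\Delta(2-2\cos q,s)}\cos ql\,dq.$$

We evaluate it as in the theory of weakly bound states (Simon, 1976).

Near $\kappa=b$, one root $s$ of (2) is real, negative, and comparable in size to $(\kappa-b)^2+d$. All other roots for $\kappa\in[0,4]$ stay away from the imaginary axis. Hence, for some $c_1>0$,

$$|\Delta|\ge c_1\big((\kappa-b)^2+d+|s|\big)$$

when $s$ is bounded and $\operatorname{Re}s\ge-c_1d$. Put $s=d\varsigma$. Then $\sqrt d\,G_s=O((1+|\varsigma|)^{-1/2})$, and dominated convergence gives

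$$\sqrt d\,G_s(l)\to c_2(1+\varsigma T_0/\mu)^{-1/2}\cos(k_nl)\,v\tilde v^{\mathsf T},$$

locally uniformly in $\varsigma$. Here $v,\tilde v$ are real and $c_2\ne0$.

With $u_l=(\cos k_nl,\sin k_nl)$, the limit of $\mathcal D$ is the $2\times2$ determinant

$$\det\big(I+\theta(1+\varsigma T_0/\mu)^{-1/2}\Omega\big),\qquad \Omega=2c_2\sum_l\big((Pp)(l)\cdot\beta v\tilde v\big)\,u_lu_l^{\mathsf T}.$$

The symmetric matrix $\Omega$ is traceless because $\sum p=0$. It is nonzero because $\Gamma_1(1-e^{2ik_n})\ne0$. If its eigenvalues are $\pm c_3$, the limit is

$$1-\frac{\theta^2c_3^2}{1+\varsigma T_0/\mu}.$$

This has one simple zero, which crosses $0$ at $\theta=1/c_3$. The bound on $G_s$ excludes zeros of $\mathcal D$ with large $|\varsigma|$. By Hurwitz's theorem, for small $d$ and $\theta$ near $1/c_3$, there is exactly one eigenvalue with $\operatorname{Re}s>-c_1d/2$. It is simple and real, and it changes sign.

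**(c)** With separate currents, every finitely supported state in the range of $g$ is steady. We can thus choose the gains $G=1/h'(r)$ in $J_r=\Theta^{-1}(GW-I)$ cell by cell, and they can be arbitrarily small.

Consider first the limit in which the gains vanish at nodes $0$ and $m+1$ and at all inhibitory cells between them. The operator is block triangular. The silenced cells are stable. So are the two half-chains, whose operators are restrictions of the resting operator to odd sequences. Give the remaining excitatory cells the gain $\theta$. Their top eigenvalue is simple and equals

$$\tau_E^{-1}\Big[\theta\Big(w_{EE}+2\tilde w_{EE}\cos\frac\pi{m+1}\Big)-1\Big].$$

For large $m$ it changes sign within the available range of $\theta$. This persists when the zero gains are made small and positive. ∎

Nothing below uses the form of the currents inside the threshold patch, so the rest of the proof also covers case (c).

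At threshold, let $\phi$ and $\psi$ be the exponentially decaying null vectors of $M_r$ and $M_r^{\mathsf T}$. Put

$$\nu=\langle\psi,\Theta h'(r)\phi\rangle,\qquad Q=\langle\psi,h''(r)\phi^2\rangle.$$

Algebraic simplicity means that $\nu\ne0$.

**Lemma 2.** *An arbitrarily small change turns any threshold patch into one that has $Q\ne0$ and contains a trimmer.*

*Proof.* To the right of the patch, $\phi=Avz^l+\text{c.c.}$ and $\psi=\tilde A\tilde vz^l+\text{c.c.}$ Both amplitudes are nonzero because the recursion is invertible. A variation $\delta r$ moves the eigenvalue by $-\langle\delta r,h''\phi\psi\rangle/\nu$. For a bump at $m$, this contains $z^{2m}$ with coefficient $-2A\tilde A\Gamma_1/\nu\ne0$. So the threshold patches form a smooth hypersurface in the space of bump amplitudes on a long window.

If $Q=0$, there are decaying solutions of $M_r\chi=h''\phi^2$ and $M_r^{\mathsf T}\tilde\chi=h''\phi\psi$. Differentiating $M_r\phi=0$ and $M_r^{\mathsf T}\psi=0$ along the hypersurface gives

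$$\delta Q=\langle\delta r,\;h'''\phi^2\psi-h''\psi\chi-2h''\phi\tilde\chi\rangle.$$

For a bump at $m$, the coefficient of $z^{3m}$ on the right is $2A^2\tilde A\Gamma_2\ne0$. The excluded values of $k_n$ ensure that no other exponent equals $z^3$. The change of the eigenvalue has no such term. The two functionals are therefore independent, and $Q$ can be moved off zero along the hypersurface.

Finally, append a sufficiently weak trimmer and return to threshold with a bump. ∎

We fix such a patch and call it the *base core*.

### 3.3 Spatiotemporal stimulation of a patch

Choose an excitatory cell to the left of the base core at which neither $\phi$ nor $\psi$ vanishes. One exists, since each of $\phi_E,\psi_E$ vanishes at most once on three consecutive nodes of the tail. We call this cell the *port*, write $f$ for its unit vector, and normalize $\phi=\psi=1$ there.

Add a weak patch $r[\theta\delta_m]$ far to the left or right, and adjust the trimmer so that the total matrix $\mathcal S$ is unchanged. For small $\theta$ the result is again at threshold. It has $Q\ne0$, the same sign of $\nu$, and a regular trimmer. We call these patches *cores*.

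For a core and $\omega>0$, define $x$, $y$ and $U$ by

$$M_{r,\omega}x=ae^{-ikl},\qquad y=(I+i\omega\Theta)x,\qquad U(k,\omega)=\langle\psi,h''(r)|y|^2\rangle,$$

where $M_{r,\omega}=h'(r)(I+i\omega\Theta)-W$. The *signal* of a test stimulus at this core is

$$\sigma=\sum_mC_m^2\,U(k_m,\omega_m).\tag{8}$$

Section 3.4 will show that this is, up to a constant, the rectified drive to the critical mode.

**Lemma 3.** *There is a null set $\mathcal N$ with the following property. A test stimulus with frequencies outside $\mathcal N$ has a nonzero signal at some core. It is also distinguished from any other $n$-component test stimulus by the signal at some core.*

*Proof.* **Dynamic waves.** The discriminant of $\Delta(\kappa,i\omega)$ in $\kappa$ has imaginary part $-4\mu T_0\omega$, and it equals $-4\mu^2d$ at $\omega=0$. So the two roots are distinct for all real $\omega$, and by stability they avoid $[0,4]$. They give decaying exponents $\zeta_1(\omega)$ and $\zeta_2(\omega)=\overline{\zeta_1(-\omega)}$, analytic in $\omega$, with $\zeta_1(0)=z$. At $\omega=0$,

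$$\frac{d\log\zeta_1}{d\omega}=\pm\frac{T(\kappa_n)}{2\mu\sqrt d\,(z-z^{-1})}.$$

By (3), the moduli $|\zeta_1|,|\zeta_2|$ are nonconstant and agree only at isolated $\omega$. Let $\zeta(\omega)$ denote the exponent of larger modulus.

**Dependence on the position of the bump.** Extend $U$ to nearby patches by requiring $M_r^{\mathsf T}\psi\in\mathbb Rf$ and $\psi=1$ at the port. Differentiation at the base core gives

$$\delta U=\big\langle\delta r,\;h'''\psi|y|^2-h''\psi\chi_0-2\operatorname{Re}(h''\chi y)\big\rangle,\tag{9}$$

where $\chi_0$ and $\chi$ are the bounded solutions of

$$M_r\chi_0=h''|y|^2-Uf,\quad\langle f,\chi_0\rangle=0,\qquad M_{r,\omega}^{\mathsf T}\chi=(I+i\omega\Theta)h''\psi\bar y.$$

Let $D^\pm(m)$ be the derivative of $U$ along the family of cores with a bump at $\pm m$, for large $m$.

On the right, $y$ has exponents $e^{-ik},\zeta_1,\zeta_2$, and $\psi$ has exponents $z,\bar z$. Each of $\chi_0,\chi$ has the exponents of its source and those of its own decaying waves. By (6) and (9), $D^+$ is thus a sum of exponentials in $m$, possibly with polynomial factors. Its exponents are of three kinds:

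1. members of a fixed finite set $\mathcal Z$, consisting of $z,\bar z$ and the nine ratios in (7), which also account for the adjustment of the trimmer;
2. $\zeta_1e^{-ik}$, $\zeta_2e^{-ik}$ and their conjugates;
3. products of modulus $|z\zeta_i|$, $|\zeta_i\zeta_j|$ or $|z\zeta_i\zeta_j|$, all smaller than $|\zeta|$.

The same holds for $D^-$ with $k$ replaced by $-k$.

We claim that the exponents of the second kind are present for almost every $(k,\omega)$. Let $y_0e^{-ikl}$ and $\chi_1\zeta_1^l$ be the corresponding terms of $y$ and $\chi$. Their contribution to $D^+$ is $(\zeta_1e^{-ik})^m$ times

$$-2P(\zeta_1e^{-ik})\cdot\beta\chi_1y_0.\tag{10}$$

The vector $\chi_1$ can be extracted from $\chi$ by a polynomial in the shift that annihilates the other exponents. Hence (10) is a quotient of real-analytic functions on the cylinder $\omega>0$. It suffices to show that it is not identically zero.

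As $\omega\to0$, we have $M_{r,\omega}^{-1}=\phi\langle\psi,\cdot\rangle/(i\omega\nu)+O(1)$. Therefore

$$\omega^2\chi\to\nu^{-2}Q\,\langle\psi,ae^{ikl}\rangle\,\psi.$$

The scalar factor is analytic in $k$. It is not identically zero, because $P(z)\ne0$ implies $\tilde v\cdot a\ne0$. For all but finitely many $k$, the other exponents of $\chi$ stay away from $z$ as $\omega\to0$, and $\omega^2\chi_1$ tends to a nonzero multiple of $\tilde v$. Also, $y_0$ tends to a nonzero multiple of $P(e^{ik})$.

The remaining factor is $P(ze^{-ik})\cdot\beta\tilde vP(e^{ik})$. At $k=0$ it is a nonzero multiple of $\Gamma_0$, since $P(z)$ is parallel to $v$. This proves the claim for $\zeta_1$. The argument for $\zeta_2$ and for $D^-$ is the same.

Outside a null set, then, the exponents of largest modulus not in $\mathcal Z$ are exactly

$$\{\zeta e^{-ik},\bar\zeta e^{ik}\}\ \text{ in }D^+,\qquad\{\zeta e^{ik},\bar\zeta e^{-ik}\}\ \text{ in }D^-.\tag{11}$$

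**Recovery of the frequencies.** Suppose that $(k',\omega')$ gives the same two sets. Multiplying elements, we find that $\zeta'=\zeta(\omega')$ satisfies

$$\zeta'^2\in\{\zeta^2,\ \bar\zeta^2,\ |\zeta|^2e^{\pm2ik}\}.$$

For each $\omega$, only countably many $\omega'$ have $|\zeta'|=|\zeta|$. The last possibility therefore occurs for only countably many $k$, and we discard this null set.

Write $\kappa=b+X+iY$ for the value of $\kappa$ at $\zeta$. The imaginary part of $\Delta(\kappa,i\omega)=0$ is

$$2\mu XY+\omega(T_0+T_1X)=0.\tag{12}$$

Eliminating $\omega$ from the real part gives

$$Y^2=\frac{(X^2+d)(T_0+T_1X)^2}{T_0^2+(4\tau_E\mu-T_1^2)X^2}.\tag{13}$$

If $\zeta'=-\zeta$ or $-\bar\zeta$, then $4-\kappa$ also lies on this curve. Were that so for infinitely many $\omega$, the right side of (13) would be invariant under $X\mapsto4-2b-X$. By (3), its nonreal zeros are exactly $\pm i\sqrt d$. Invariance would force $b=2$, that is, $k_n=\pi/2$, which is excluded.

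If $\zeta'=\bar\zeta$, or if $\zeta'=\zeta$ with $\omega'\ne\omega$, then $\Delta(\kappa,\cdot)$ has two distinct imaginary roots. Their sum shows that $T_0+T_1X=0$, and (12) then gives $Y=0$. This leaves at most one $\kappa$.

After discarding finitely many $\omega$, we conclude that (11) determines $(k,\omega)$.

**Several components.** Let $\mathcal N_0$ be the null set of frequency vectors for which some component has been discarded or two of the moduli $|\zeta(\omega_m)|$ agree. Suppose that two stimuli outside $\mathcal N_0$ have equal signals at all cores. They then have equal sequences $\sum_mC_m^2D^\pm$. The leading exponents outside $\mathcal Z$ identify the component with the largest $|\zeta|$, and their coefficients give its contrast. Subtract this component and repeat. The two stimuli coincide. The same exponents show that their signals are not all zero.

It remains to compare with stimuli in $\mathcal N_0$. For almost every frequency vector, each exponent $\zeta(\omega_m)e^{-ik_m}$ differs from all the other listed exponents, so all $n$ of them occur in the sum. If a stimulus in $\mathcal N_0$ has the same signals, this vector of $n$ exponents lies in the image of $\mathcal N_0$ under one of finitely many smooth maps into $\mathbb C^n$. These images are null. Since $(k,\omega)\mapsto\zeta(\omega)e^{-ik}$ is a local diffeomorphism almost everywhere, only a null set of frequency vectors is affected. Adding these exceptions to $\mathcal N_0$ gives $\mathcal N$. ∎

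Now fix $\mathcal B,\mathcal K,R,\varepsilon$. The pairs in $\mathcal K\times\mathcal B$ at which the values of $R$ differ by at least $\varepsilon$ form a compact set. By Lemma 3, finitely many cores separate all these pairs and give a nonzero signal vector on $\mathcal K$. Writing $\boldsymbol\sigma$ for this vector, there is $\varepsilon'>0$ such that, for stimuli $\mathsf s\in\mathcal K$ and $\mathsf s'\in\mathcal B$,

$$|\boldsymbol\sigma(\mathsf s)|>\varepsilon',\qquad|\boldsymbol\sigma(\mathsf s)-\boldsymbol\sigma(\mathsf s')|\le\varepsilon'\ \Longrightarrow\ |R(\mathsf s)-R(\mathsf s')|<\varepsilon.\tag{14}$$

With a smaller $\varepsilon'$, this survives small perturbations of the signals and multiplication of each by a nonzero constant. We may therefore move the port to the left of all the chosen cores. We regard the cores as occupying one interval that includes the port. They have the same transfer matrix across it.

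### 3.4 Distributed arrays of patches

Next we connect the cores by static waves.

**The medium.** Repeat a very weak regular patch with period $n_0$, chosen so that $z^{n_0}$ is nonreal. The transfer matrix of one period is close to that of rest and has determinant one. It splits $\mathbb R^4$ into planes $E^+\oplus E^-$. A wave in $E^\pm$ is multiplied by $z_0O_\pm$ when it travels one period to the right ($+$) or left ($-$). Here $0<z_0<1$, and $O_\pm$ are rotations in suitable coordinates. By regularity, we can make their two angles and $\pi$ rationally independent.

Place a core in this medium. The planes $E^\pm$ are close to those of rest. So some $\mathcal T\in SL_4$, close to the common transfer matrix of the cores, maps a nonzero vector of $E^-$ into $E^+$. Use the trimmers to give every core the matrix $\mathcal T$.

Each core, alone in the infinite medium, then has a simple zero eigenvalue and otherwise stable spectrum. For a weak enough medium, $Q\ne0$, the signs of $\nu$, and (14) all persist. From now on $\phi,\psi,Q,\nu,\sigma$ refer to this setting. The resolvents involved have exponentially decaying entries. This holds at rest and is preserved by finite-rank perturbations and small banded perturbations.

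**One core.** Apply a force $F$ at the port, so that $M_rx=Ff$, and let $X$ be the value of $x$ there. Let $A^\pm\in E^\pm$ be the incoming waves and $B^\pm\in E^\pm$ the outgoing waves. The state at the left edge is $(A^+,B^-)$, and the state at the right edge is $(B^+,A^-)$.

The solutions form a five-dimensional space, on which $(X,A^+,A^-)$ are coordinates. Indeed, if these vanish then $x$ decays, pairing with $\psi$ gives $F=0$, and $x$ is a multiple of $\phi$ that vanishes at the port. Thus

$$F=s_0X+\psi^+(A^+)+\psi^-(A^-),\qquad B^\pm=\phi^\pm X+\mathsf t^\pm A^\pm+\mathsf r^\pm A^\mp.\tag{15}$$

Because of the position of the port, these coefficients depend only on the transfer matrix, and they do so smoothly. At $\mathcal T$ we have $s_0=0$ and $\phi^\pm\ne0$. Also $\psi^+\ne0$, since otherwise the three-dimensional space with $A^-=0$ would be unforced and would inject into $E^+$. Likewise $\psi^-\ne0$.

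A gap of $L$ periods multiplies waves by $\eta O_\pm^L$, where $\eta=z_0^L$. By Kronecker's theorem, we can let $L\to\infty$ along a sequence on which $O_\pm^L$ converge to rotations that carry $\phi^\pm$ into $\ker\psi^\pm$. Absorb $O_\pm^L$ into the coordinates of the incoming waves. In the limit,

$$\psi^+(\phi^+)=\psi^-(\phi^-)=0.\tag{16}$$

The wave sent by a core thus passes through the next core without exciting it. Its effect on the core after that is $c^\pm=\psi^\pm(\mathsf t^\pm\phi^\pm)$.

We claim that $c^+=c^-\ne0$. Use coordinates on $E^\pm$ in which $\phi^\pm=(1,0)$ and $\psi^\pm$ is the second coordinate. Unforced solutions have $A_2^-=-A_2^+$, so they are parametrized by $(X,A_1^+,A_1^-,A_2^+)$. By (15), the maps from these parameters to the left and right states have determinants $-c^-$ and $-c^+$. Both maps are invertible, and the transfer matrix has determinant one. This proves the claim. We write $c$ for the common value.

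**Many cores.** Place any sequence of $N$ chosen cores in a row, with $L$ periods of medium between neighbors and beyond each end. Leave the remainder of the chain at rest. This is a patch $r_*$. For decaying solutions, write $F=SX$ for the relation between the $N$ port forces and the $N$ port values.

**Lemma 4.** *Let $Z$ be any real tridiagonal $N\times N$ matrix. The trimmers can be adjusted, by amounts tending to zero with $\eta$, so that*

$$S=\eta^2\big(c\Sigma+Z+o(1)\big),\qquad(\Sigma X)_i=X_{i-2}+X_{i+2},$$

*where terms with indices outside $1,\dots,N$ are omitted.*

*Proof.* The gaps impose $A_{i\pm1}^\pm=\eta B_i^\pm$. At the two ends, the incoming wave is $O(\eta^2)$ times the outgoing wave, because the decaying planes of rest are close to $E^\pm$. Solving (15) by a Neumann series gives

$$S_{ii}=s_{0,i}+O(\eta^2),\qquad S_{i\pm1,i}=\eta\,\psi_{i\pm1}^\pm(\phi_i^\pm)+O(\eta^2),$$

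$$S_{i\pm2,i}=\eta^2\,\psi_{i\pm2}^\pm(\mathsf t_{i\pm1}^\pm\phi_i^\pm)+O(\eta^3).$$

All other entries are $O(\eta^3)$. The estimates hold in $C^1$ with respect to the transfer matrices $\mathcal T_i$.

The map $(\mathcal T_i)\mapsto(S_{ii},S_{i\pm1,i}/\eta)$ thus converges in $C^1$ to a map that vanishes when all $\mathcal T_i=\mathcal T$. We show that the limit is a submersion there. The implicit function theorem then solves $S_{ij}=\eta^2Z_{ij}$ for $|i-j|\le1$ with $\mathcal T_i\to\mathcal T$, which proves the lemma.

A variation $\delta\mathcal T_i=Y\mathcal T$, with $Y$ traceless, adds a jump $Y\xi$ to the right state $\xi$. Consider the three solutions whose only nonzero input is $X=1$, $A^+=\phi^+$, or $A^-=\phi^-$. Their right states are

$$(\phi^+,0),\qquad(\mathsf t^+\phi^+,0),\qquad(\mathsf r^+\phi^-,\phi^-).$$

These are independent because $c\ne0$. We can choose $Y$ to annihilate the last two and send the first to any $(H^+,H^-)$, using a fourth direction to make the trace zero.

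This variation leaves the couplings into core $i$ unchanged. For the couplings out of it,

$$\delta s_0=-\psi^-(H^-),\qquad\delta\phi^-=-\mathsf t^-H^-,\qquad\delta\phi^+=H^+-\mathsf r^+H^-.$$

The functionals $\psi^-$ and $\psi^-\circ\mathsf t^-$ are independent, by (16) and $c\ne0$. So $\delta s_0$, $\psi^-(\delta\phi^-)$ and $\psi^+(\delta\phi^+)$ can be prescribed freely for each $i$. ∎

The odd and even cores now form two chains, which we call *rails*. The matrix $Z$ sets the damping of each core and the connections between the rails, independently in the two directions.

**Lemma 5.** *Start the array at $r_*$ and apply (4) with $j_0=\eta^2j_1$ and $t_1\ge\eta^{-2}$. There are variables $X_i$, with $X(0)=o(1)$, that obey the following equations in the slow time $\eta^2t$ for as long as they remain in a fixed bounded set:*

$$\nu_i\dot X_i=-(c\Sigma X+ZX)_i-\tfrac12Q_iX_i^2-\tfrac14j_1^2e^2\sigma_i+o(1).\tag{17}$$

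*The rate at port $i$ differs from its steady value by $\eta^2(X_i+O(j_1)+o(1))$. The errors $o(1)$ vanish as $L\to\infty$, uniformly in time, phases and $\mathcal B$. The constant in $O(j_1)$ depends only on $\mathcal B$, the medium and the finite list of cores.*

*Proof.* We first separate the slow modes, as in the theory of multi-pulse solutions (Sandstede, 1998). Let $J$ be the linearization at $r_*$. Choose cutoffs with $\sum\chi_i^2=1$ and slopes $O(1/L)$, one around each core and one at each end.

On the support of $\chi_i$, the operator $J$ agrees up to $o(1)$ with a model $J_i$. For a core, the model is that core alone in the medium. For an end, it is a weak, hence stable, perturbation of rest. The commutators with the cutoffs are $O(1/L)$. Multiplying by $s-J$ on either side therefore shows that

$$(s-J)^{-1}=\sum_i\chi_i(s-J_i)^{-1}\chi_i+o(1).\tag{18}$$

This holds uniformly for $\operatorname{Re}s\ge-2c_4$ and $|s|\ge c_4$, for any sufficiently small fixed $c_4>0$.

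By contour integration, the spectral projection of $J$ near zero has rank $N$ and is

$$\Pi=\sum_i\nu_i^{-1}\phi_i\langle\psi_i,\Theta h'\,\cdot\,\rangle+o(1).$$

Moreover, $e^{tJ}(I-\Pi)$ decays exponentially, uniformly in $L$.

Let $x_j$ be the static solution with value $1$ at port $j$ and $0$ at the other ports. Then $x_j=\phi_j+o(1)$ and $Jx_j=-\sum_iS_{ij}\Theta^{-1}h'^{-1}f_i$. In the basis $\Pi x_j$, the slow part of $J$ therefore has the matrix

$$-\big(\operatorname{diag}(\nu_i)^{-1}+o(1)\big)S.\tag{19}$$

Let $\hat x(t)$ be the quasiperiodic linear response to the gratings at amplitude $j_1$, and put $\hat y=\Theta\,d\hat x/dt+\hat x$. By (18) it is bounded uniformly in $L$. Near core $i$ it approaches the response of that core alone, up to phases.

Write $r=r_*+\eta^2(e\hat x+\xi)$. Expanding (1) and using $g''=-h''/h'^3$ gives

$$\frac{d\xi}{dt}=J\xi-\frac{\eta^2}2\,\Theta^{-1}\frac{h''}{h'}\Big(e\hat y+\frac{W\xi}{h'}\Big)^2-\frac{de}{dt}\hat x+O(\eta^4),\qquad\xi(0)=0.$$

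Since $de/dt=O(\eta^2)$, variation of constants gives $(I-\Pi)\xi=O(\eta^2)$.

Put $\Pi\xi=\sum X_i\Pi x_i$. Use (19), the identity $W\phi_i=h'\phi_i$, and the vanishing overlap of different cores. The time average of $\langle\psi_i,h''\hat y^2\rangle$ is $\frac12j_1^2\sigma_i+o(1)$. We obtain (17), with additional oscillating terms.

Those terms have frequencies $\omega_m$, $2\omega_m$ and $\omega_m\pm\omega_{m'}$ for $m\ne m'$. These are bounded away from zero on $\mathcal B$. Their coefficients are affine in $X$ and vary on the slow time scale. Subtracting their antiderivatives changes $X$ by $O(\eta^2)$ and removes them, up to $o(1)$. Finally, $\hat x$ contributes the term $O(j_1)$ at the ports. ∎

### 3.5 Summation along the array

We now choose the cores and the matrix $Z$ to compute $R$.

*Proof of Theorem 1.* **The function to be computed.** By (14), the continuous function

$$H_0(\mathbf u)=\max_{\mathsf s\in\mathcal K}\,R(\mathsf s)\,\big(1-|\mathbf u-\boldsymbol\sigma(\mathsf s)|/\varepsilon'\big)_+$$

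vanishes at $0$. It satisfies $H_0(\boldsymbol\sigma)\ge R$ on $\mathcal K$ and $0\le H_0(\boldsymbol\sigma)\le R+\varepsilon$ on $\mathcal B$. Let $\mathcal C$ be the compact set of vectors $e^2\boldsymbol\sigma$, for $0\le e\le1$ and stimuli in $\mathcal B$. Choose a polynomial $H$ without constant term that is within $\varepsilon$ of $H_0$ on $\mathcal C$.

Set $j_1=2|c|^{1/2}\delta\rho^2$, with $\rho,\delta>0$ to be chosen. Dividing (17) by a constant and renaming $Z$, its limit becomes

$$m_i\dot X_i=X_{i-2}+X_{i+2}+(ZX)_i+q_iX_i^2+\delta^2F_i,\qquad F_i=\pm\rho^4e^2\sigma_i,\tag{20}$$

with $m_i>0$ and $q_i\ne0$. If the rail coupling is negative, we have also replaced $X_i$ by $(-1)^{\lfloor i/2\rfloor}X_i$. This does not affect core $1$ or the cores with $4\mid i$.

**Products.** Consider a *segment* of $p$ units with steady-state equations

$$u_k=\theta_k\big(F_k+q_ku_k^2+u_{k-1}+u_{k+1}\big),\qquad u_0=u_{p+1}=0.\tag{21}$$

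Each unit may use any of the chosen cores, and $1/\theta_k$ is its damping. For small $\theta$, the small solution is analytic in $\theta$, uniformly on $\mathcal C$.

Let $\mathcal V$ be the closed linear span, in $C(\mathcal C)$, of the outputs $u_p$ of all segments with small positive $\theta_k$. By divided differences, as in Leshno et al. (1993), $\mathcal V$ contains every Taylor coefficient of $u_p$ at $\theta=0$.

The coefficient of $\theta_1\theta_2^3\cdots\theta_p^3$ is

$$2^{p-1}q_2\cdots q_p\,F_1\cdots F_p+(\text{nonconstant monomials of lower degree in }F).\tag{22}$$

To see this, expand (21) in trees. A vertex at unit $k$ carries a factor $\theta_k$. It is either a leaf $F_k$, a step to a neighboring unit, or a branching into two vertices at unit $k$. The degree in $F$ is one more than the number of branchings.

A branching uses all three vertices available at its unit, so the degree is at most $p$. Degree $p$ requires a branching at each of the units $2,\dots,p$. Each unit is then entered only once. At each branching, one child steps to the left and the other is a leaf, in either order. This gives (22).

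By induction on the degree, $\mathcal V$ contains every polynomial in the signals without constant term. So for each $\rho$ there are finitely many segments, and weights $b_k$ on their units, with

$$\Big|\sum_kb_ku_k-\rho H\Big|<\rho\varepsilon\quad\text{on }\mathcal C.\tag{23}$$

**The even rail.** Number the units of all segments consecutively, and put unit $k$ at core $4k$. Core $4k-2$ is a spacer with diagonal entry $-1/(\delta\lambda_k)$. We take $\lambda_k=1$ if units $k-1$ and $k$ belong to one segment, and $\lambda_k=\delta$ otherwise. Give core $4k$ the diagonal entry $-\delta(\theta_k^{-1}+\lambda_k+\lambda_{k+1})$, omitting the last term at the end of the rail. This rail receives no input from the other.

Put $X_{4k}=\delta u_k$ and $X_{4k-2}=\delta^2\lambda_ku_k'$. At a steady state the spacer equations read $u_k'=u_{k-1}+u_k+O(\delta)$, and the unit equations tend to (21) as $\delta\to0$. The implicit function theorem gives a nearby steady state, uniformly on $\mathcal C$.

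Apart from the factors $m_i$, the Jacobian of this rail is symmetric. Its spacer block is negative definite. Its Schur complement, divided by $\delta$, tends to the Jacobian of the segments, which is negative definite for small $\theta_k$. The rail is therefore stable.

**The odd rail.** Choose the diagonal entries so that the linear part on this rail is $\mathcal L-\delta I$, where $\mathcal L\le0$ is the Laplacian of a path with free ends. Connect core $4k$ to core $4k-1$ with weight $(N/2)\delta b_k$.

On this rail write $X_i=\delta(Y+w_i)$ with $\sum w_i=0$. The steady-state equations give $\mathcal Lw=O(\delta)$, so $w=O(\delta)$. Their mean gives

$$Y=\bar qY^2+\sum_kb_ku_k+\bar F+O(\delta),$$

where bars denote averages over the rail. The quantities $\bar q$ and $\bar F/\rho^4$ are bounded independently of $N$.

Choose $\rho$ small, then the segments in (23), and then $\delta$ small. The implicit function theorem gives a steady state with

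$$|X_1/(\delta\rho)-H|<2\varepsilon\quad\text{on }\mathcal C.\tag{24}$$

Apart from the $m_i$, the Jacobian of the odd rail is $\mathcal L-\delta\operatorname{diag}\big(1-2q_i(Y+w_i)\big)$, which is negative definite.

The full Jacobian of (20) is block triangular. We have thus obtained a smooth family of exponentially stable equilibria over $\mathcal C$, equal to zero when $e=0$. By (18) and (19), $r_*$ is exponentially stable for large $L$.

**Following the equilibria.** This compact family has quadratic Lyapunov functions that depend smoothly on the parameters, with uniform bounds. Let $\Lambda$ be the Lyapunov function centered at the instantaneous equilibrium. While the solution of (17) is near that equilibrium,

$$\dot\Lambda\le-c_5\Lambda+c_6\big((\eta^2t_1)^{-1}+o(1)\big)\sqrt\Lambda,$$

with positive constants independent of $L$. The solution therefore stays within $O((\eta^2t_1)^{-1})+o(1)$ of the equilibrium for all time.

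Take $t_0=\tau_0/\eta^2$ with $\tau_0$ large, and then take $L$ large. Let $l_0$ be the port of core $1$, and set $r_0=\eta^2\delta\rho$. The term $O(j_1)$ of Lemma 5 contributes $O(\rho)$ to the normalized rate, which is below $\varepsilon$ if $\rho$ was chosen small. By (24), the normalized rate is within $5\varepsilon$ of $H_0(\boldsymbol\sigma)$ for all $t\ge t_1$.

The background consists of copies of the original threshold stimulus and arbitrarily weak additions, so $|j_*|\le2j_{\rm th}$. Starting from $\varepsilon/6$ in place of $\varepsilon$ completes the proof. ∎

## 4 Discussion

We have shown that a generic tuned Wilson-Cowan chain that can be brought to threshold admits essentially every tuning to weak drifting gratings. The tuning is selected by a static background, with the weights and sigmoids unchanged.

**Preference and context.** Let $k_{\rm pref}(C,\omega)$ be any continuous function, and choose $R$ with a narrow ridge along it. Theorem 1 gives a cell whose preferred spatial frequency follows this function closely, except for a small set of temporal frequencies. The upper bound on all of $\mathcal B$ rules out spurious peaks. One chain can thus show the shifts reported in area MT, the opposite shifts, or repeated reversals. A rule that links the direction of the shift to the balance of excitation and inhibition must therefore specify the background.

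**Direction, speed and masking.** On a blank background, mirror symmetry prevents the chain from preferring a direction of motion. With a suitable background, a cell can respond to one direction only, or to one speed $\omega/k$ across a wide band. For $n\ge2$ the theorem gives any nonnegative continuous law of masking or facilitation between gratings of distinct temporal frequencies, including divisive normalization.

**The role of interference.** Oscillating waves are what allow the coupling of nearest cores to vanish while that of second neighbors survives (Equation 16). Sharper intrinsic tuning also makes the tuning easier to overwrite, in the sense that a background of contrast $O(\sqrt d)$ suffices near resonance.

**Limits of the result.** The backgrounds constructed here are long and finely adjusted. The units of test contrast and response are small, and the onset is slow. We have no useful bounds on these quantities and make no claim that cortex uses this construction. We also do not know whether the exceptional set $\mathcal N$ can be removed.
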